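# Improving on the Penalty Formula for Random Walks with Uncertain Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Metropolis random walks in which each move is decided from one normally distributed estimate of the energy difference, with known variance $\sigma^2$. If detailed balance is required for a continuum of energy differences, the penalty formula of Ceperley and Dewing is optimal. We determine what is gained by requiring slightly less. When only $M$ positive energy differences occur, there is an exact formula that uses no random number and accepts every move more often than the penalty formula. It is the unique best exact formula among those that accept whenever the penalty formula is certain to. For fixed $\sigma$, we also find the largest gain over all formulas in three limits. To leading order it is equivalent to lowering the noise variance by $\pi^2\sigma^2/(6M)$ for $M\to\infty$ differences in a bounded range, by $2\kappa^2/3$ for a lattice of differences with spacing $\kappa\to0$, and by $\pi^2\sigma^2/(3\ln(1/\epsilon))$ when detailed balance may fail by a relative amount $\epsilon\to0$. Near the onset of rejection, all formulas attaining these gains concentrate their rejections on equally spaced narrow intervals.

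## I. Introduction

The algorithm of Metropolis *et al.* [1] samples the Boltzmann distribution by proposing moves symmetrically and accepting some of them. Let $\Delta$ be the energy change of a move in units of $k_BT$, and let $A(\Delta)$ be its probability of acceptance. Detailed balance reads
$$A(\Delta)=e^{-\Delta}A(-\Delta).\tag{1}$$
Among the solutions, larger is better. If two rules satisfy Eq. (1) and the first accepts every move at least as often as the second, then no square-integrable observable has a larger asymptotic variance under the first [2].

Suppose that each step supplies only a fresh estimate $\delta$, normally distributed with mean $\Delta$ and known variance $\sigma^2$. Write $x=\delta+\sigma^2/2$, and let $G$ be the normal density with mean zero and variance $\sigma^2$. An *acceptance formula* is a measurable function $0\le a(x)\le1$. It gives
$$A(\Delta)=\int a(x)\,G(x-\Delta-\sigma^2/2)\,dx.\tag{2}$$
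Ceperley and Dewing [3] found that the *penalty formula*
$$a_P(x)=\min(1,e^{-x})$$
satisfies Eq. (1) for every $\Delta$. With $\Phi$ the standard normal distribution function, its average is
$$A_P(\Delta)=\Phi(-\sigma/2-\Delta/\sigma)+e^{-\Delta}\,\Phi(-\sigma/2+\Delta/\sigma).\tag{3}$$

They rated formulas by $\xi=\int[a-\min(1,e^{-\delta})]\,d\delta$, for which $\xi_P=-\sigma^2/2$, and conjectured that $a_P$ is nearly optimal. A linear program gave them something better. At $\sigma=1$, with Eq. (1) imposed on a grid and errors below $10^{-5}$, it reached $\xi\approx-0.45$ with a function that jumps repeatedly between 0 and 1.

We will see that no such improvement is possible if Eq. (1) holds exactly on an interval. This raises the question of the present paper: how much acceptance is lost by enforcing detailed balance more completely than a simulation needs? There are two common situations in which less is needed.

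### A. Discrete energies

In an Ising or Potts model, a local move changes the energy by one of a few amounts known in advance. The noise hides which amount it is, but Eq. (1) matters only at those values. More generally, the energies may be multiples of a quantum $\kappa$. A formula that is balanced at the values that occur leaves the Boltzmann distribution exactly invariant.

### B. Finite accuracy

With continuous energies one may tolerate a small relative error $\epsilon$ in Eq. (1). Without noise this is worth very little. The acceptance cannot exceed $\min(1,e^{\epsilon-\Delta})$, so $\xi$ rises by at most $\epsilon$. We will show that with noise the largest rise is
$$\frac{\pi^2}{6}\,\frac{\sigma^2}{\ln(1/\epsilon)}\,[1+o(1)]\qquad(\epsilon\to0,\ \sigma\text{ fixed}).$$

Section II treats exact balance. Section III solves the problem for finitely many energy differences, among formulas that accept whenever $x\le0$. Section IV states the asymptotic gains, with no such restriction, and Secs. V–VII prove them. Ball, Fink and Bowler [4] have also studied optimal formulas for known noise. We discuss their work and other methods in Sec. VIII.

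## II. Detailed balance as a symmetry

For a formula $a$, define
$$b(x)=e^{x/2}a(x),\qquad q(x)=b(x)-b(-x),\qquad B=G*b,\qquad F=G*q.$$
Completing the square in Eq. (2) gives
$$A(\Delta)=e^{-\Delta/2-\sigma^2/8}B(\Delta),\qquad A(\Delta)-e^{-\Delta}A(-\Delta)=e^{-\Delta/2-\sigma^2/8}F(\Delta).\tag{4}$$
Thus $a$ is *balanced at* $\Delta$, meaning that Eq. (1) holds there, exactly when $F(\Delta)=0$. The penalty formula has $b_P=e^{-|x|/2}$ and $q=0$.

Since $|q|\le e^{|x|/2}$, the function $F$ is entire. For real $\Delta$ and $y$,
$$|F(\Delta+iy)|\,e^{-y^2/2\sigma^2}=\Big|\int G(x-\Delta)\,q(x)\,e^{ixy/\sigma^2}dx\Big|\le Ce^{|\Delta|/2}.\tag{5}$$
Throughout, $\sigma$ is fixed, and constants $C$ may depend on it. We identify formulas that agree almost everywhere.

**Theorem 1.** *If $a$ is balanced on a set with a finite accumulation point, then $a\le a_P$.*

*Proof.* The entire function $F$ vanishes identically. By Eq. (5) the Fourier transform of $Gq$ vanishes, so $q=0$. Hence $b(x)=b(-x)\le\min(e^{x/2},e^{-x/2})$. ∎

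We will also use the weighted rejection probability $r$ and a fixed function $s$:
$$r(x)=e^{x/2}[1-a(x)],\qquad s(x)=2\sinh(x/2).$$
They satisfy $q(x)=s(x)-r(x)+r(-x)$.

Call a formula *downhill* if $a(x)=1$ for $x\le0$. The penalty formula is downhill, with $r=s$ on $x>0$. Any odd function $q$ with
$$-e^{-x/2}\le q(x)\le s(x)\qquad(x>0)\tag{6}$$
is the function $q$ of the downhill formula
$$a(x)=e^{-x}+e^{-x/2}q(x)\qquad(x>0).\tag{7}$$

## III. Finitely many energy differences

Let the possible energy changes be $0$ and $\pm\lambda_j$, where $\Lambda=\{\lambda_1,\dots,\lambda_M\}$ is a set of distinct positive numbers.

**Theorem 2.** *There are unique points $0<x_1<\dots<x_M$ for which the following formula $a_\Lambda$ is balanced on $\Lambda$: it equals 1 for $x<x_1$ and switches between 1 and 0 at each $x_j$. Every other downhill formula balanced on $\Lambda$, including $a_P$, satisfies*
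$$A(\Delta)<A_\Lambda(\Delta)\qquad\text{for all }\Delta\le0\text{ and all }\Delta\in\Lambda.$$

The switching points are found by solving the $M$ balance equations. They do not depend on how often the various moves are proposed, which confirms in this setting a guess made in Ref. [3]. By the ordering of Ref. [2], $a_\Lambda$ minimizes the asymptotic variance of every observable among balanced downhill formulas.

The proof follows the Markov–Krein method for moment problems [5]. What makes that method apply to all $\Delta\le0$ at once is the following count of zeros, taken with multiplicity.

**Lemma 1.** *Let $k_1,\dots,k_n$ be distinct and positive, and let $t\ge0$. On $(0,\infty)$, a nontrivial combination of the functions $\sinh k_jx$ has at most $n-1$ zeros. A nontrivial combination of these functions and $e^{-tx}$ has at most $n$ zeros.*

*Proof.* Suppose that $v_j''=k_j^2v_j$, that $v_j>0$ on $(0,\infty)$, and that the vectors $(v_j(0),v_j'(0))$ are proportional. We show by induction that a nontrivial $g=\sum_{j\le n}c_jv_j$ has at most $n-1$ positive zeros. This is clear if $g$ is a multiple of $v_n$.

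Otherwise, suppose $g$ has at least $Z$ positive zeros. By Rolle's theorem,
$$W=g'v_n-gv_n'=v_n^2\,(g/v_n)'$$
has at least $Z-1$. Also $W(0)=0$. Hence
$$W'=v_n\sum_{j<n}c_j(k_j^2-k_n^2)v_j$$
has at least $Z-1$ positive zeros, and induction gives $Z-1\le n-2$.

The choice $v_j=\sinh k_jx$ proves the first claim. For the second, let $f=c_0e^{-tx}+\sum c_j\sinh k_jx$. Then
$$(e^{tx}f)'=e^{tx}\sum_j c_j\,(k_j\cosh k_jx+t\sinh k_jx).$$
The functions in parentheses have initial data $k_j(1,t)$, so they are another admissible choice of $v_j$. One more use of Rolle's theorem finishes the proof. ∎

*Proof of Theorem 2.* Put $k_j=\lambda_j/\sigma^2$. A downhill formula is specified by a function $0\le r\le e^{x/2}$ on $(0,\infty)$. By Eq. (4), it is balanced on $\Lambda$ exactly when
$$\int_0^\infty(r-s)\,G\,\sinh k_jx\;dx=0,\qquad j=1,\dots,M.\tag{8}$$
For $t\ge0$, maximizing $A(-\sigma^2t)$ is the same as minimizing $\int_0^\infty rGe^{-tx}dx$.

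We first take $t=0$. A minimizer $r_*$ subject to Eq. (8) exists by weak-$*$ compactness. As $r$ varies freely, the vector of integrals in Eq. (8) fills a convex set, and zero is an interior point. Otherwise $r=s$ would maximize $\int rGg$ for some nontrivial combination $g$ of the $\sinh k_jx$, which is impossible because $0<s<e^{x/2}$.

Lagrange multipliers therefore exist. That is, $r_*$ minimizes $\int rGf$ over all $0\le r\le e^{x/2}$, for some $f=1+\sum c_j\sinh k_jx$. The corresponding formula accepts where $f>0$ and rejects where $f<0$. It accepts near $x=0$, and by Lemma 1 it has $n\le M$ switching points.

Suppose $n<M$. Choose a nontrivial combination $g$ of $\sinh k_1x,\dots,\sinh k_{n+1}x$ that vanishes at the switching points. By Lemma 1 it changes sign there and nowhere else. The same is true of $r_*-s$. Thus $\int(r_*-s)Gg\ne0$, contrary to Eq. (8). Hence $n=M$.

Now let $r_*$ come from any balanced formula of the stated shape, and let $t\ge0$. Choose a nontrivial $f=c_0e^{-tx}+\sum c_j\sinh k_jx$ that vanishes at $x_1,\dots,x_M$. Lemma 1 gives $c_0\ne0$, so we take $f(0)=c_0=1$. It also shows that the $x_j$ are simple zeros and the only positive ones. Thus $f<0$ exactly where the formula rejects. For any other $r$ satisfying Eq. (8),
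$$\int_0^\infty(r-r_*)\,G\,e^{-tx}dx=\int_0^\infty(r-r_*)\,G\,f\,dx>0.$$
This proves the strict inequality for $\Delta\le0$, and with it uniqueness. Equation (1) carries the inequality over to $\Delta\in\Lambda$. ∎

As an example, take a zero-field Ising chain with coupling $k_BT/2$, so that $\Delta\in\{0,\pm2\}$, and let $\sigma=2$. The formula $a_\Lambda$ accepts exactly when $\delta$ is below a threshold, approximately $-0.514$. The acceptance probabilities are:

| $\Delta$ | $-2$ | $0$ | $2$ |
|---|---|---|---|
| $A_P$ | 0.668 | 0.317 | 0.090 |
| $A_\Lambda$ | 0.771 | 0.399 | 0.104 |

Both walks are exact, and the second accepts 15% to 26% more often.

## IV. The size of the gain

### A. A formula with one frequency

For $w>0$ put $E(x)=e^{-x^2/2w^2}$ and $\gamma=w^2/(w^2+\sigma^2)$. We will use the bound $E\le e^{w^2/8}e^{-|x|/2}$ and the Gaussian integral
$$\int G(x-\Delta)E(x)e^{i\omega x}dx=\sqrt\gamma\;e^{-\gamma\Delta^2/2w^2}\,e^{-\gamma\sigma^2\omega^2/2}\,e^{i\gamma\omega\Delta}.\tag{9}$$
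If $0<\alpha\le\min(1/\tau,e^{-w^2/8})$, then $q=\alpha E(x)\sin\tau x$ satisfies Eq. (6). It gives the downhill formula
$$a(x)=e^{-x}+\alpha\,e^{-x/2-x^2/2w^2}\sin\tau x\qquad(x>0).\tag{10}$$

By Eq. (9), this formula is exactly balanced at all multiples of $\kappa=\pi/(\gamma\tau)$. For $\Delta\le0$ it has $A(\Delta)>A_P(\Delta)$, because $G(x-\Delta)E(x)$ is strictly decreasing on $x>0$ and so has a positive sine transform. Hence the penalty formula can be strictly improved on every lattice, at every noise level.

Between the lattice points, the two sides of Eq. (1) differ by at most $\alpha\sqrt\gamma\,e^{-\gamma\sigma^2\tau^2/2}$ for $\Delta\ge0$. Two choices with $\sigma=1$ and $\alpha=1/\tau$ give:

| $\tau$ | $w^2$ | $\xi$ | error in Eq. (1), $\Delta\ge0$ |
|---|---|---|---|
| 4.5 | 12 | $-0.451$ | $<2\times10^{-5}$ |
| 9 | 17 | $-0.488$ | $<3\times10^{-18}$ |

The first row has about the gain and accuracy reported for the linear program of Ref. [3]. The second keeps a quarter of that gain with an error below double precision.

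### B. The asymptotic law

Fix $D>0$. We consider three requirements and attach a length $h$ to each.

| | Requirement | $h$ | $h^2/12$ |
|---|---|---|---|
| (i) | balance at $M$ given distinct points of $(0,D]$ | $\pi\sigma/\sqrt M$ | $\pi^2\sigma^2/(12M)$ |
| (ii) | balance at every multiple of $\kappa$ | $2\kappa$ | $\kappa^2/3$ |
| (iii) | $A(\Delta)\le e^{\epsilon-\Delta}A(-\Delta)$ for all real $\Delta$ | $\pi\sigma\sqrt{2/\ln(1/\epsilon)}$ | $\pi^2\sigma^2/(6\ln(1/\epsilon))$ |

**Theorem 3.** *Fix $\sigma$ and $D$, take any one of the three requirements, and let $h\to0$.*

*(a) Every formula meeting the requirement, downhill or not, satisfies*
$$A(\Delta)\le A_P(\Delta)+\frac{h^2}{12}\,G(\Delta+\sigma^2/2)+o(h^2).\tag{11}$$
*In cases (ii) and (iii) it also satisfies*
$$\xi\le-\frac{\sigma^2}{2}+\frac{h^2}{12}+o(h^2).\tag{12}$$

*(b) There are downhill formulas meeting the requirement that give equality in Eq. (12) and in Eq. (11) for all $\Delta$ at once. In case (i), $a_\Lambda$ gives equality in Eq. (11).*

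*(c) Suppose formulas meeting the requirement give equality in Eq. (11) at some fixed $\Delta$, or, in cases (ii) and (iii), in Eq. (12). Then for every continuous $\chi$ of compact support,*
$$\frac1{h^2}\int\chi(x/h)\,[1-a(x)]\,dx\;\longrightarrow\;\sum_{n=1}^\infty n\,\chi(n).\tag{13}$$

*The errors in (a) and (b) are uniform in the formula, in the positions of the $M$ points, and for $\Delta$ in bounded sets.*

Differentiating Eq. (3) gives $\partial A_P/\partial\sigma^2=-\tfrac12G(\Delta+\sigma^2/2)$. To leading order, the best formula therefore accepts as often as the penalty formula would with variance $\sigma^2-h^2/6$. This is the form quoted in the abstract.

For the proof we set
$$Y=\frac{2\pi\sigma^2}{h},\qquad L=\frac{Y^2}{2\sigma^2},\qquad R=\frac19\ln\frac1h,\qquad h_1=\frac{h}{1-h^{1/3}}.$$
In the three cases, $L=2M$, $L=\pi Y/(2\kappa)$ and $L=\ln(1/\epsilon)$, respectively. We always take $h$ small, and constants may now depend on $D$ as well.

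## V. The upper bound

### A. Absence of low frequencies

We first show that $q$ has almost no content at frequencies up to $2\pi/h_1$.

**Lemma 2.** *Under each requirement, the left side of Eq. (5) is at most $e^{-1/h}$ for $|\Delta|\le R$ and $|y|\le(1-h^{1/3})Y$.*

*Proof.* In cases (ii) and (iii), put $\Theta(z)=F(z)e^{-(z-\Delta)^2/Y}$. By Eq. (5), $\Theta$ tends to zero at infinity in the strip $|\mathrm{Im}\,z|\le Y$. On the edges of the strip,
$$|\Theta|\le C_1e^{L},\qquad C_1=Ce^{|\Delta|/2+2Y}.$$

In case (iii), for real $u$,
$$|F(u)|\le(e^\epsilon-1)\min[B(u),B(-u)]\le C\epsilon.$$
So $|\Theta|\le C_1e^{-L}$ on the real axis. Hadamard's three-lines theorem gives
$$|\Theta(\Delta+iy)|\le C_1e^{-L+2L|y|/Y}.$$

In case (ii), $\Theta(z)/\sin(\pi z/\kappa)$ is entire. The sine has modulus at least $\sinh2L$ on the edges of the strip, and at least 1 on the lines $\mathrm{Re}\,z\in\kappa(\mathbb Z+\frac12)$. Apply the maximum principle on long rectangles and use $|\sin(\pi z/\kappa)|\le e^{2L|\mathrm{Im}\,z|/Y}$. This gives the same bound with $3C_1$ in place of $C_1$.

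In both cases $|F(\Delta+iy)|\le|\Theta(\Delta+iy)|$. The left side of Eq. (5) is therefore at most
$$3C_1e^{-(Y-|y|)^2/2\sigma^2}\le3C_1e^{-h^{2/3}L}.$$
Here $h^{2/3}L$ is of order $h^{-4/3}$, while $\ln C_1=O(1/h)$. The claim follows.

In case (i), put $\Psi(z)=F(z)e^{z^2/4\sigma^2}$ and $\Pi(z)=\prod_j(z^2-\lambda_j^2)$. At $z=\Delta+iy$, the left side of Eq. (5) equals $|\Psi(z)|e^{-|z|^2/4\sigma^2}$. Let $|z|\le|\zeta|=Y$ and $\rho=(|z|^2+D^2)/Y^2$. Since $Y^2=4\sigma^2M$,
$$\Big|\frac{\Pi(z)}{\Pi(\zeta)}\Big|\,e^{(Y^2-|z|^2)/4\sigma^2}\le\frac{e^{D^2/4\sigma^2}}{(1-D^2/Y^2)^M}\,(\rho e^{1-\rho})^M\le C(\rho e^{1-\rho})^M.\tag{14}$$
The function $\Psi/\Pi$ is entire. The maximum principle and Eq. (5) give
$$|\Psi(z)|e^{-|z|^2/4\sigma^2}\le Ce^{Y/2}(\rho e^{1-\rho})^M.$$
In the stated range $1-\rho\ge h^{1/3}$, so $\rho e^{1-\rho}\le e^{-h^{2/3}/2}$. The claim follows as before. ∎

Here is the consequence we need. Suppose $\varphi(u)=\int_0^1p(t)\sin(2\pi ut)\,dt$ with $|p(t)|\le C/t$. Then
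$$\int G(x-\Delta)\,q(x)\,\varphi(x/h_1)\,dx=O(e^{|\Delta|}h^3),\qquad|\Delta|\le R.\tag{15}$$
To see this, consider the integral of $G(x-\Delta)q(x)$ against $\sin(2\pi xt/h_1)$. Its modulus is at most $e^{-1/h}$ by Lemma 2, and at most $Ce^{|\Delta|}t/h$ because $|\sin\theta|\le|\theta|$. The geometric mean of these bounds, integrated against $dt/t$, gives Eq. (15).

### B. Beurling's function

We use the odd entire function
$$U(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\Big[\frac2u+\sum_{n\ne0}\frac{\operatorname{sgn}n}{(u-n)^2}\Big]=2\int_0^1\Big[(1-t)\cot\pi t+\frac1\pi\Big]\sin(2\pi ut)\,dt.$$
It is due to Beurling. The integral form follows from Vaaler's formula for the Fourier transform of its derivative (Ref. [6], Theorem 6).

The identity $\sum_n(u-n)^{-2}=(\pi/\sin\pi u)^2$ gives, for $u>0$,
$$1-U(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\sum_{k\ge0}\Big(\frac1{u+k}-\frac1{u+k+1}\Big)^2.\tag{16}$$
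The sum is at most $u^{-2}$, so $0\le U\le1$ for $u>0$. For $u\ge1/2$, the sum lies between two positive multiples of $u^{-3}$.

It follows that $d(u)=|u|-uU(u)$ satisfies $0\le d\le C/(1+u^2)$ and vanishes at the integers. Its transform $\hat d(t)=\int d(u)e^{-2\pi iut}du$ is continuous. Since $U$ has spectrum in $[-1,1]$, for $|t|\ge1$ the transform agrees with that of $|u|$, which is $-1/(2\pi^2t^2)$. Poisson summation yields
$$\int d(u)\,du=\sum_{k\ne0}\frac1{2\pi^2k^2}=\frac16.\tag{17}$$

### C. Proof of part (a)

Write $U$ for $U(x/h_1)$. The definitions of Sec. II give
$$b(x)+b(-x)-2b_P(x)=(|s|-Us)+Uq-(1-U)\,r(x)-(1+U)\,r(-x).$$
We integrate against $G(x-\Delta)$, with $|\Delta|\le R$.

The left side becomes $2[B(\Delta)-B_P(\Delta)]-F(\Delta)$, and $|F(\Delta)|\le e^{-1/h}$ by Lemma 2.

For the first term on the right, put $g(x)=G(x-\Delta)s(x)/x$. Both $|g|$ and $|g'|$ are at most $Ce^{|\Delta|}$, so $|g(x)-g(0)|\le Ce^{|\Delta|}|x|^{1/2}$. By Eq. (17), this term contributes
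$$h_1^2\int g(h_1u)\,d(u)\,du=\frac{h_1^2}{6}G(\Delta)+O(e^{|\Delta|}h^{5/2}).$$

The second term is covered by Eq. (15). The last two contribute $-\Sigma(\Delta)$, where
$$\Sigma(\Delta)=\int[G(x-\Delta)+G(x+\Delta)]\,[1-U(x/h_1)]\,r(x)\,dx\ \ge0.$$

Using Eq. (4) and $h_1^2=h^2+O(h^{7/3})$, we obtain
$$A(\Delta)-A_P(\Delta)=\frac{h^2}{12}G(\Delta+\sigma^2/2)-\frac12e^{-\Delta/2-\sigma^2/8}\,\Sigma(\Delta)+O(e^{3|\Delta|/2}h^{7/3}).\tag{18}$$
On $[-R,R]$, both the maximum and the integral of the error are $O(h^{13/6})$. This proves Eq. (11).

For Eq. (12) we must also control $|\Delta|>R$. In cases (ii) and (iii),
$$A(\Delta)\le(1+Ch^2)\,e^{-\Delta}\qquad\text{for all }\Delta.$$
In case (iii) this is immediate. In case (ii), $A(\lambda)\le e^{-\lambda}$ at lattice points, and Hölder's inequality in Eq. (2) gives
$$A(\lambda+\theta\kappa)\le e^{\kappa^2/8\sigma^2}A(\lambda)^{1-\theta}A(\lambda+\kappa)^{\theta},\qquad0\le\theta\le1.$$
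In particular $a$ is integrable at $+\infty$, and $\xi-\xi_P=\int(A-A_P)\,d\Delta$, where the value $-\infty$ is allowed.

For $\Delta>R$, both $(A-A_P)(\Delta)$ and $(A-A_P)(-\Delta)$ are at most
$$1-A_P(-\Delta)+Ch^2e^{-\Delta}\le\Phi(\sigma/2-\Delta/\sigma)+Ch^2e^{-\Delta}.$$
The integral of this bound over $\Delta>R$ is $o(h^2)$. Integrating Eq. (18) over $[-R,R]$ now proves Eq. (12). ∎

## VI. Formulas that attain the bound

We modulate the rejection probability of the penalty formula by a Fejér kernel, and then add a very small correction to restore balance.

### A. The modulation

Fix an integer $m\ge2$ and a width $w$. Constants in this section may depend on both. With $E$ and $\gamma$ as in Sec. IV A, set
$$\beta=4me^{w^2/8},\qquad\Omega=\frac{2\pi}{\gamma h},\qquad\tau=\Omega+2\beta+1,$$
$$\ell(x)=\frac{\sin^2\beta x}{\beta^2x},\qquad K(\theta)=1+2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\cos k\theta,$$
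$$q_0(x)=E(x)\,\ell(x)\,[1-K(\tau x)].$$
We have $0\le K\le m$, and $0\le\ell(x)\le\min(x,1/\beta)$ for $x>0$. Hence $|q_0|\le\frac14e^{-|x|/2}$. Also,
$$\ell(x)\cos k\tau x=\frac1{4\beta^2}\int_{-2\beta}^{2\beta}\operatorname{sgn}(t)\,\sin[(k\tau+t)x]\,dt.$$
Therefore $q_0=E(x)\int\sin\omega x\;\mu(d\omega)$, where $\mu$ is a signed measure on $\omega\ge\Omega+1$ of total variation at most 1.

Below we construct an odd function $q_1$ with
$$|q_1(x)|\le h^4\min(1,|x|)\,e^{-|x|},\tag{19}$$
and we take $q=q_0-q_1$.

This $q$ satisfies Eq. (6). The lower bound holds because $|q|\le\frac12e^{-|x|/2}$. For the upper bound it suffices to show that $s-q_0\ge h^4x$. If $0<x\le1/(m\tau)$, then $K(\tau x)\ge1$, so $s-q_0\ge x$. For larger $x$,
$$s-q_0\ge s-x\ge x^3/24\ge x/(24m^2\tau^2)\ge h^4x.$$

Equation (7) thus defines a downhill formula. To find its gain, put
$$\psi(x)=G(x-\Delta-\sigma^2/2)\,e^{-x/2}E(x)\,\ell(x).$$
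Three integrations by parts give, uniformly in $\Delta$,
$$\int_0^\infty\psi(x)\cos k\tau x\,dx=-\frac{\psi'(0)}{k^2\tau^2}+O(\tau^{-3}),\qquad\psi'(0)=G(\Delta+\sigma^2/2).$$
The correction $q_1$ contributes $O(h^4)$. Hence
$$A(\Delta)-A_P(\Delta)=c_{m,w}\,\frac{h^2}{12}\,G(\Delta+\sigma^2/2)+O(h^3),\qquad c_{m,w}=\frac{6\gamma^2}{\pi^2}\sum_{k=1}^{m-1}\frac{1-k/m}{k^2}.$$
The same calculation without the factor $G$ gives $\xi-\xi_P=c_{m,w}h^2/12+O(h^3)$.

Now $c_{m,w}\to1$ as $m,w\to\infty$. Letting $m$ and $w$ grow slowly enough as $h\to0$ gives equality in Eqs. (11) and (12). It remains to choose $q_1$, for fixed $m$ and $w$, so that the requirement is met.

### B. The correction in cases (ii) and (iii)

Put $\kappa=h/2$ in both cases. For each $\omega$, let $\omega'\in[-\Omega,\Omega)$ be congruent to $\omega$ modulo $2\Omega$. Define
$$q_1(x)=E(x)\int e^{-\gamma\sigma^2(\omega^2-\omega'^2)/2}\sin\omega'x\;\mu(d\omega).$$
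Since $\omega^2-\omega'^2\ge2\Omega$, we have $|q_1|\le e^{-Y}\min(1,\Omega|x|)E(x)$, which implies Eq. (19). By Eq. (9),
$$F(\Delta)=\sqrt\gamma\,e^{-\gamma\Delta^2/2w^2}\int e^{-\gamma\sigma^2\omega^2/2}\,[\sin\gamma\omega\Delta-\sin\gamma\omega'\Delta]\;\mu(d\omega).$$
As $\gamma(\omega-\omega')$ is a multiple of $2\pi/\kappa$, the function $F$ vanishes on $\kappa\mathbb Z$. This is requirement (ii).

The same expression gives $|F(\Delta)|\le2e^{-L/\gamma}e^{-\gamma\Delta^2/2w^2}$. Also $b\ge b_P/2$, so $B(\Delta)\ge e^{-|\Delta|/2}/C$. Because $\gamma<1$, for all $\Delta$
$$\frac{e^{\Delta}A(\Delta)}{A(-\Delta)}=1+\frac{F(\Delta)}{B(-\Delta)}\le1+Ce^{-L/\gamma}\le1+e^{-L}.$$
This implies requirement (iii).

### C. The correction in case (i)

Let $\Psi_0(z)=(G*q_0)(z)\,e^{z^2/4\sigma^2}$. On the support of $\mu$ we have $\omega\ge Y/(\gamma\sigma^2)$. Equations (5) and (9) therefore give
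$$|\Psi_0(z)|\le\eta\,e^{|z|^2/4\sigma^2}\quad(|z|\le Y),\qquad\eta=e^{-2M(1-\gamma)^2/\gamma}.$$

Let $Q(z)=\sum_{k<2M}p_k(z/\sigma)^k$ interpolate $\Psi_0$ at the points $\pm\lambda_j$. This polynomial is real and odd. The remainder is
$$\Psi_0(z)-Q(z)=\frac1{2\pi i}\oint_{|\zeta|=Y}\frac{\Pi(z)\,\Psi_0(\zeta)}{\Pi(\zeta)\,(\zeta-z)}\,d\zeta.$$
For $|z|^2\le Y^2-2\sigma^2$ we have $|\zeta-z|\ge\sigma^2/Y$. Equation (14) and $\rho e^{1-\rho}\le1$ then give $|Q(z)|\le CM\eta\,e^{|z|^2/4\sigma^2}$. Cauchy's estimate on the circle $|z|=\sigma\sqrt{2k}$ yields
$$|p_k|\sqrt{2^kk!}\le CM\eta\,(k!\,e^k/k^k)^{1/2}\le CM^2\eta.$$

Let $H_k$ be the Hermite polynomials, with generating function $e^{2ut-t^2}$, and put
$$q_1(x)=\sqrt2\,\sum_kp_k\,H_k(x/\sigma)\,e^{-x^2/2\sigma^2}.$$
The generating function shows that $(G*q_1)(z)=Q(z)e^{-z^2/4\sigma^2}$. Thus $F$ vanishes at every $\lambda_j$.

To verify Eq. (19), we use Cramér's inequality $|H_k(u)|e^{-u^2/2}\le C\sqrt{2^kk!}$ and the relation $H_k'=2kH_{k-1}$. They give $|q_1|\le CM^3\eta$ everywhere and $|q_1'|\le CM^4\eta$ on $[-1,1]$. For the tails, Cauchy's estimate for the generating function on $|t|=\sqrt{k/2}$ gives
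$$|H_k(u)|\le\sqrt{2^kk!}\;e^{2\sqrt M|u|+M}\qquad(1\le k<2M).$$
Hence $|q_1|\le CM^3\eta\,e^{-x^2/4\sigma^2}$ for $|x|\ge10\sigma\sqrt M$. Since $\eta$ is exponentially small in $M$, these three bounds imply Eq. (19).

Finally, by Theorem 2, $a_\Lambda$ accepts at least as often as this formula for $\Delta\le0$. It therefore gives equality in Eq. (11) there. Equation (4) and Lemma 2 extend the equality to bounded positive $\Delta$. This completes part (b). ∎

## VII. The shape of optimal formulas

We now prove part (c). Under either hypothesis, Eq. (18) and the tail bound following it give a bounded choice of $\Delta=\Delta(h)$ with $\Sigma(\Delta)=o(h^2)$. Define positive measures $\nu_h$ by
$$\int\chi\,d\nu_h=\frac1{h_1^2}\int\chi(x/h_1)\,\frac{G(x-\Delta)+G(x+\Delta)}{2G(\Delta)}\,r(x)\,dx.$$
Then $\int(1-U)\,d\nu_h\to0$. By Eq. (16), $1-U$ vanishes only at the positive integers. So the mass of any compact set avoiding those integers tends to zero.

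To find the mass near the integer $n\ge1$, use the odd function
$$\varphi_n(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\Big[\frac1{(u-n)^2}-\frac1{(u+n)^2}\Big]=4\int_0^1(1-t)\sin(2\pi nt)\sin(2\pi ut)\,dt.$$
The function $u\varphi_n(u)$ is $O(u^{-2})$ and has spectrum in $[-1,1]$. Poisson summation gives $\int u\varphi_n\,du=2n$. Since $r(x)-r(-x)=s-q$, Eq. (15) and dominated convergence give
$$\int\varphi_n\,d\nu_h=\frac1{2G(\Delta)h_1^2}\int G(x-\Delta)\,\varphi_n(x/h_1)\,[s(x)-q(x)]\,dx\longrightarrow n.$$

Outside any fixed neighborhood of $n$, Eq. (16) shows that $|\varphi_n|\le C(1-U)$, so that region contributes $o(1)$. As $\varphi_n(n)=1$, the mass near $n$ tends to $n$. Finally, $h_1/h\to1$, and the weight multiplying $1-a(x)$ in the definition of $\nu_h$ tends to 1 uniformly for $x=O(h)$. This proves Eq. (13). ∎

A nearly optimal formula must therefore place rejections of total length about $nh^2$ near $x=nh$, and almost none in between. For the grid $\kappa=0.2$ used in Ref. [3], the spacing is $h=0.4$. Figure 1 of that paper shows rejection intervals of growing width at roughly this spacing. That computation also had a finite range and finite accuracy, and we do not claim to predict its value of $\xi$.

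## VIII. Comparison with other methods

### A. Formulas using one estimate

Ball, Fink and Bowler [4] proposed a Wiener–Hopf construction of optimal formulas for noise of known distribution. They obtained $a_P$ as its Gaussian limit, with detailed balance imposed for all $\Delta$. Theorem 1 confirms their conclusion in that case. The reflection $x\mapsto-x$ also underlies the proof of exactness of the penalty method by Nicholls, Fox and Muir Watt [7].

Approximate balance has been used to imitate the Glauber or Barker rule, in Ref. [4] and by Seita *et al.* [8]. Those works do not ask how much acceptance a given error can buy. Apart from the numerical solution in Ref. [3], we know of no earlier results of the kind given by Theorems 2 and 3.

Several of our tools are classical. Lemma 1 is an argument of Sturm–Liouville type. Equation (10) adapts Stieltjes' example of distinct densities with the moments of the log-normal law [9]. The function $uU(u)$ and Eq. (17) belong to the theory of one-sided approximation by entire functions [6,10].

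### B. Methods using several estimates

Ball, Branke and Meisel [11] draw normal estimates one at a time, and decide when to stop so as to maximize the acceptance per sample. Sanderski, Gentinetta and Carleo [12] combine a random number of estimates, bounded above, into an unbiased Boltzmann weight. These methods are not of the form of Eq. (2). Our bounds do not apply to them, and we do not claim to improve on their cost. Our results concern the case in which the effort spent on a move is fixed before its estimate is seen.

## IX. Conclusion

For a single normal estimate of known variance, the penalty formula is the best formula that is balanced for a continuum of energy differences. It is never the best when the differences form a known finite set or lie on a lattice. For a finite set, the best downhill formula is deterministic and is found by solving one equation for each positive energy difference.

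For many differences, a fine lattice, or a small tolerance, the largest gain is governed by the single quantity $h^2/12$. In the last case it decays only as $1/\ln(1/\epsilon)$. This is why a linear program can satisfy detailed balance to many digits and still do visibly better than every exact solution.

We have not found the optimum at fixed $M$ without the downhill restriction. Nor have we treated the regime in which $\sigma$ grows as the tolerance shrinks, so that $h$ stays of order one.
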